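# The Price of Small Blocks in Disjunctive Sum of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunctive sum of squares proof replaces one large semidefinite constraint by many small ones. We determine the exchange rate between the size and the number of these constraints. Fix a number of variables $n\ge2$, an even degree $d\ge4$, and a block size $k\le n$. We construct a disjunction with $O(\epsilon^{-(2n-k-1)/4})$ subregions that certifies all nonnegative forms up to relative error $\epsilon$, using identities of degree $d$ with $k\times k$ Gram matrices. Our main result is that this exponent is optimal up to an absolute additive constant. For sufficiently small $\epsilon$, every semidefinite representation with this accuracy, fixed independently of the form and with blocks of size at most $k$, has at least $\epsilon^{-(2n-k)/4+13}$ blocks. This holds even if only sums of squares must be certified. We also show that further increases of the block size do not change the leading term $n/4$ of the exponent while $k=o(n^2)$. For quadratic forms, the exponent is $(n-k)/2$ up to an absolute additive constant.

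## 1 Introduction

A *form* is a homogeneous polynomial. It is *nonnegative* if it takes no negative value on $\mathbb R^n$, and a *sum of squares* (sos) if it is a sum of squares of polynomials. The second property implies the first and can be imposed by a semidefinite program (SDP). The classical hierarchies [17, 20] close the gap between the two by raising the degree of a single algebraic identity. Their semidefinite constraints, or *blocks*, therefore grow with the desired accuracy.

Ahmadi, Dash, Hua, and Stellato [1] proposed to cover the space by subregions and use a separate identity on each. They showed that the degree, and hence the block size, can then stay fixed. Their analysis gives accuracy $\epsilon$ with $O(\epsilon^{-n})$ subregions. They also gave a variant with only scalar constraints, and predicted that it needs significantly more subregions. This raises a basic question: *if no block may be larger than $k\times k$, how many blocks are needed, and can any other construction do better than a disjunction?*

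We answer this question for fixed $n$ and $\epsilon\to0$. In every even degree $d\ge4$, the optimal number of blocks is $\epsilon^{-\theta}$, with $\theta$ as follows. The constants implied in the table are absolute.

| Largest block | Exponent $\theta$ |
|---|---|
| $k=1,2$ (linear and second-order cone programs) | $n/2-O(1)$ |
| $1\le k\le n$ | $(2n-k)/4-O(1)$ |
| $k\ge n$ | between $n/4-O(\sqrt k)$ and $(n-1)/4$ |

Up to the additive constant, each extra row saves a factor $\epsilon^{-1/4}$, until the blocks have $n$ rows. The upper bounds come from explicit disjunctions. The lower bounds allow arbitrary auxiliary variables, shared among the blocks in any way. Sharing can matter enormously: Ben-Tal and Nemirovski [4] use it to approximate the disk with $O(\log(1/\epsilon))$ linear inequalities.

Linear and second-order cone alternatives to sos constraints were developed by Ahmadi and Majumdar [2]. For *exact* representations, the limits of small blocks were established by Fawzi [11] and Averkov [3]. Scheiderer [22] showed that, outside Hilbert's cases, the cone of nonnegative forms has no exact semidefinite representation.

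For *approximate* representations, the closest work is that of Fawzi [12] and of Song and Parrilo [23]. They bound the number of small blocks needed to approximate the positive semidefinite cone as its dimension grows. General SDP lower bounds [14, 16, 18] also concern growth with the dimension. These results do not determine how the exponent of $1/\epsilon$ depends on the block size.

### 1.1 Organization and Main Contributions

Section 2 defines the model and states the three main theorems. Section 3 proves a disjunctive Positivstellensatz with $k\times k$ blocks, which gives the upper bounds. Its subregions are boxes with two different side lengths.

Section 4 develops the tools for the lower bounds. We show that, locally, a block can be replaced by a controlled number of scalar constraints, and that scalar constraints obey an entropy inequality. Section 5 applies these tools at several scales. Section 6 lists some remaining questions.

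## 2 Approximations with Bounded Block Size

Throughout, $n\ge2$ and $d$ is even. For a form $p$, let $\|p\|$ be the maximum of $|p|$ on the unit sphere. From here on, all constants, including those in $O(\cdot)$, may depend on $n,d,k$ and on nothing else.

**Definition 1.** A set $\mathcal K$ of nonnegative forms in $n$ variables and degree $d$ is an *$\epsilon$-approximation* if $p+\epsilon\|x\|_2^d\in\mathcal K$ for every nonnegative form $p$ of this degree with $\|p\|=1$.

For such a set, $\sup\{\gamma: p-\gamma\|x\|_2^d\in\operatorname{cone}\mathcal K\}$ is a lower bound on the minimum of any form $p$ over the sphere. Its error is at most $\epsilon(p_{\max}-p_{\min})$.

**Definition 2.** A set $\mathcal K$ is *represented with $r$ blocks of size at most $k$* if
$$\mathcal K=\{\pi(u): \mathcal A_1(u)\succeq0,\ldots,\mathcal A_r(u)\succeq0\},$$
where $u$ ranges over a finite-dimensional affine space, the maps $\pi,\mathcal A_l$ are affine, and each $\mathcal A_l(u)$ is symmetric of order at most $k$. Let $B_{n,d}(k,\epsilon)$ be the least $r$ for which some $\epsilon$-approximation has such a representation. Define $B^{\rm sos}_{n,d}(k,\epsilon)$ in the same way, but require the membership in Definition 1 only for sos forms $p$.

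**Theorem 1 (Block size versus number of blocks).** *Let $d\ge4$ and $1\le k\le n$. For all sufficiently small $\epsilon$,*
$$\epsilon^{-(2n-k)/4+13}\ \le\ B^{\rm sos}_{n,d}(k,\epsilon)\ \le\ B_{n,d}(k,\epsilon)\ =\ O\big(\epsilon^{-(2n-k-1)/4}\big).$$

**Theorem 2 (Blocks larger than $n$).** *Let $d\ge4$ and $k\ge1$. For all sufficiently small $\epsilon$,*
$$B^{\rm sos}_{n,d}(k,\epsilon)\ge \epsilon^{-n/4+\sqrt{k/2}+7}.$$

The exponent in Theorem 2 has to deteriorate when $k$ is of order $n^2$, because one block of size $\binom{n+1}2$ represents the sos quartics exactly.

**Theorem 3 (The positive semidefinite cone).** *Let $1\le k\le n$. For all sufficiently small $\epsilon$,*
$$\epsilon^{-(n-k)/2+5}\le B_{n,2}(k,\epsilon)=O\big(\epsilon^{-(n-k)/2}\big).$$

*Remark 1.* The set $\mathcal K$ is chosen before the form. This is the setting of the universal hierarchies in [1], and it is what allows nonnegativity to be imposed as a constraint on an unknown form. The theorems make no claim about branch-and-bound trees adapted to a single form. Because of the additive constants, the lower bounds are informative only when $n$ is moderately large.

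## 3 A Disjunctive Positivstellensatz with Small Blocks

Following [1], an *algebraic disjunction* is a finite cover of $\mathbb R^n$ by sets defined by polynomial inequalities. A *disjunctive sos proof* gives, for each set, an expression of the form as a combination of $1$ and the defining polynomials, with sos coefficients.

Let $d\ge4$ and $k\le n$. Let $m$ be a positive integer and put $\rho=1/m$. For each $s\in\{1,\ldots,n\}$, designate $k-1$ of the other coordinates as *wide* and the remaining $n-k$ as *thin*. Put $\rho_i=\rho$ for wide coordinates and $\rho_i=\rho^2$ for thin ones.

Tile the facet $\{x_s=1,\ \|x\|_\infty\le1\}$ by $m^{2n-k-1}$ boxes with half-widths $\rho_i$. To a box with center $c$, attach the linear forms
$$\ell_i^\pm(x)=\rho_ix_s\pm(x_i-c_ix_s),\qquad i\ne s.$$
Write $\ell^\alpha$ for a product of $|\alpha|$ of these forms, with repetition allowed. The products with $d$ or $d-2$ factors are nonnegative on every line through the origin that meets the box. They therefore define an algebraic disjunction with $nm^{2n-k-1}$ subregions.

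**Theorem 4.** *There is a constant $C$ such that the following holds for all large $m$ and all $\epsilon\ge Cm^{-4}$. For every nonnegative form $p$ of degree $d$ with $\|p\|=1$, and every box,*
$$p+\epsilon\|x\|_2^d=\sum_{|\alpha|=d}c_\alpha\ell^\alpha+\sum_{|\alpha|=d-2}\sigma_\alpha\ell^\alpha, \tag{1}$$
*where $c_\alpha\ge0$ and each $\sigma_\alpha$ is a positive semidefinite quadratic form in $x_s$ and the $k-1$ wide coordinates.*

Each identity uses $O(1)$ blocks of size at most $k$. Taking $m$ of order $\epsilon^{-1/4}$ gives the upper bound in Theorem 1.

### 3.1 Matching Moments on a Box

Fix a box, set $x_s=1$, and translate the center to the origin. Denote the wide coordinates by $z$ and the thin ones by $w$. Give each $z_i$ *weight* one and each $w_i$ weight two.

Let $\mathcal C$ be the cone of dehomogenized right-hand sides of (1). Since $\ell_i^++\ell_i^-=2\rho_i$, products with fewer factors may also be used. The identity
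$$1\pm t_1\cdots t_e=2^{1-e}\sum_{\varepsilon\in\{-1,1\}^e:\ \varepsilon_1\cdots\varepsilon_e=\pm1}\ \prod_i(1+\varepsilon_it_i)$$
shows that
$$\rho^\omega\pm f\in\mathcal C\quad\text{for every monomial }f\text{ of degree at most }d\text{ and weight }\omega. \tag{2}$$
In particular, $1$ is an interior point of $\mathcal C$ in the space of polynomials of degree at most $d$.

**Lemma 5.** *Let $\Lambda$ be a linear functional that is nonnegative on $\mathcal C$, with $\Lambda(1)=1$. There is a random vector $(Z,W)$ such that $\mathbb Ef(Z,W)=\Lambda(f)$ for all monomials $f$ of weight at most three, and $\mathbb E(\|Z\|_2^4+\|W\|_2^2)=O(\rho^4)$.*

*Proof.* For an affine function $f$ of $z$, put $|f|_\Lambda=\Lambda(f^2)^{1/2}$. Since $\ell_i^\pm f^2\in\mathcal C$, any two such functions satisfy
$$|\Lambda(z_ifg)|\le\rho|f|_\Lambda|g|_\Lambda,\qquad |\Lambda(w_if)|\le\rho^2|f|_\Lambda. \tag{3}$$
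Choose orthonormal coordinates $t$ for $z-\Lambda(z)$ such that $\Lambda(tt^T)=\operatorname{diag}(s_i^2)$, with $s_1\ge s_2\ge\cdots\ge0$. By (2) and (3), $s_i=O(\rho)$ and $\Lambda(t_it_jt_l)=O(\rho s_js_l)$.

Consider a nonzero term $\theta_i\theta_j\theta_l$, $i\le j\le l$, of the cubic form $\Lambda((\theta^Tt)^3)$. Apply the identity
$$24abc=\sum_{\varepsilon,\varepsilon'=\pm1}\varepsilon\varepsilon'(a+\varepsilon b+\varepsilon'c)^3$$
with $a=\theta_i$, $b=\theta_j$, and $c=(s_l/s_j)\theta_l$. Doing this for every term gives
$$\Lambda((\theta^Tt)^3)=\sum_v\kappa_v(\theta^Tv)^3,\qquad v=e_i\pm e_j\pm\frac{s_l}{s_j}e_l,\qquad \kappa_v=O(\rho s_j^2),$$
with at most $4n^3$ summands.

Put $V_v=s_j^2/(36n^3)$. Let $\zeta_v$ be independent centered random variables, each supported on the two roots of $\zeta^2=(\kappa_v/V_v)\zeta+V_v$. Then $\zeta_v$ has variance $V_v$, third moment $\kappa_v$, and magnitude $O(\rho)$. Thus $\sum_v\zeta_vv$ has the required third moments. Its covariance is at most $\operatorname{diag}(s_i^2)$, because
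$$s_j^2(\theta^Tv)^2\le3(s_i^2\theta_i^2+s_j^2\theta_j^2+s_l^2\theta_l^2)\le9\Lambda((\theta^Tt)^2).$$
Supply the missing covariance by adding a linear image of an independent vector of random signs. Returning to the coordinates $z$ gives $Z$, with $\|Z\|_2=O(\rho)$.

By (3), there is an affine function $f_i$ with $|f_i|_\Lambda\le\rho^2$ and $\Lambda(w_if)=\Lambda(f_if)$ for all affine $f$. Set $W_i=f_i(Z)$. This matches the remaining monomials $w_i$ and $w_iz_j$. ∎

### 3.2 From Moments to Identities

*Proof of Theorem 4.* In the coordinates of a box, write $p=p_0+p_1$, where $p_0$ collects the monomials of weight at most three. All coefficients are $O(1)$.

Let $R=\|z\|_2^4+\|w\|_2^2$. If $R\le1$, then $p_0\ge-p_1\ge-O(R)$. If $R\ge1$, then $|p_0|=O(R)$. Hence $p_0\ge-O(R)$ everywhere. For $\Lambda$ as in Lemma 5, it follows that
$$\Lambda(p_0)=\mathbb Ep_0(Z,W)\ge-O(\rho^4).$$
Also $|\Lambda(p_1)|=O(\rho^4)$ by (2). Since $1$ is interior to $\mathcal C$, the separation theorem gives $p+C'\rho^4\in\mathcal C$ for a constant $C'$.

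Finally, $\|x\|_2^d$ has constant term at least one in these coordinates. By (2), $\|x\|_2^d-\frac12\in\mathcal C$ for large $m$. Take $C=2C'$ and homogenize. ∎

*Remark 2.* The exponent four is familiar from the work of Fefferman and Phong [13]. It is also the rate recently announced for the classical hierarchy [5], and Cartis and Zhu [8] study related sos representations of cubics with a quartic regularizer. The products $\ell^\alpha$ are those of Handelman [15]. In (1), the block size depends on neither $\epsilon$ nor $d$.

*Proof of the upper bound in Theorem 3.* Let $m=\lceil\sqrt{n/\epsilon}\,\rceil$. Consider the $k$-dimensional subspaces
$$\{x: x_i=c_ix_s\text{ for all thin }i\},\qquad 1\le s\le n,\quad c_i\in\tfrac1m\mathbb Z\cap[-1,1].$$
Let $\mathcal K$ consist of the forms $p+\epsilon\|x\|_2^2$ such that $p$ is nonnegative on these subspaces and $p(e_i)\le1$ for all $i$. This uses $O(m^{n-k})$ blocks, and $\mathcal K$ contains the forms required by Definition 1.

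To see that its members are nonnegative, scale $x$ so that $x_s=\|x\|_\infty=1$. Round the thin coordinates to neighboring grid points, independently and without bias, to obtain $\tilde x$. Then $0\le\mathbb Ep(\tilde x)\le p(x)+n/m^2\le p(x)+\epsilon\|x\|_2^2$. ∎

## 4 From Semidefinite Blocks to Entropy Inequalities

Fix a representation with $r=B^{\rm sos}_{n,d}(k,\epsilon)$ blocks. We test it on squares $q^2$, at points where $q$ is very small. The goal is to show that no block can account for many of these pairs of a point and a polynomial. The general strategy comes from Razborov's corruption method [21] and the use of information theory for extended formulations [7].

### 4.1 Factorization and the Test Polynomials

We need the following case of the factorization theorem of Yannakakis [24] and Gouveia, Parrilo, and Thomas [10].

**Lemma 6.** *There are $r'\le rk^2+1$ pairs of maps $a_i,b_i$ with values in $\mathbb R^k$ such that, for all $x$ and all sos forms $p$ of degree $d$,*
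$$p(x)+\epsilon\|p\|\,\|x\|_2^d=\sum_{i=1}^{r'}\langle a_i(x),b_i(p)\rangle^2.$$

*Proof.* Restrict $u$ to the affine hull of the feasible set, and compress each block to its range at a relative interior point. The representation is then strictly feasible. For fixed $x$, the affine function $u\mapsto\pi(u)(x)$ is nonnegative on the feasible set. By SDP duality it equals
$$c(x)+\sum_l\operatorname{tr}\big(A_l(x)\mathcal A_l(u)\big),\qquad c(x)\ge0,\quad A_l(x)\succeq0.$$
For $\|p\|=1$, choose a feasible $u$ with $\pi(u)=p+\epsilon\|x\|_2^d$ and decompose all the matrices into terms of rank one. The general case follows by scaling. ∎

Put $N=n-1$ and $T=2N$. For a large integer $M$, put $\delta=M^{-T}$ and $\mathbb G=\delta\mathbb Z\cap[0,1)$. From now on, $x$ ranges over $\mathbb G^N$ and $q$ ranges over the polynomials
$$q(x)=c+\sum_ig_ix_i+\sum_{i<j}Q_{ij}x_ix_j,\qquad g_i,Q_{ij}\in\mathbb G,\quad c\in\delta\mathbb Z\cap[-D,1].$$
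Here $D=N+\binom N2$ is the number of nonconstant coefficients, and we write $Q_{ji}=Q_{ij}$. When $d=2$, we omit $Q$ and take $D=N$.

Apply Lemma 6 to the degree-$d$ homogenization of $q^2$ at the point $(x,1)$. The term containing $\epsilon$ is $O(\epsilon)$. We can therefore choose $M$, with $M^T=\Theta(\epsilon^{-1/2})$, so that
$$q(x)^2\le\sum_{i=1}^{r'}h_i(x,q)^2\le q(x)^2+\delta^2,$$
where each matrix $h_i$ has rank at most $k$.

Write $y=q(x)/\delta$, and give the triple $(i,x,q)$ the mass
$$\lambda(i,x,q)=\frac{h_i(x,q)^2}{(M\delta)^2M^{(N+D)T}}.$$
As $c$ varies, $y$ moves in unit steps. Consequently,
$$\lambda\{|y|\le U\}\le6U^3/M^2\quad(U\ge1),\qquad \lambda(\text{all triples})=O(M^{3T-2}). \tag{4}$$

Let $\mathcal S$ be the set of triples with $M\le y<M+1$. For each $(x,g,Q)$, exactly one value of $c$ satisfies this condition, so $\lambda(\mathcal S)\ge1$. Let $\mathbb P_0$ be the normalized restriction of $\lambda$ to $\mathcal S$.

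A law $\mathbb P$ for a random triple $(I,x,q)$ is *admissible* if it is supported on $\mathcal S$ and $\mathbb P=O(\lambda)$ pointwise. In particular, $\mathbb P_0$ is admissible.

Logarithms and Shannon entropies $H$ are taken in base $M$, and $o(1)$ refers to $M\to\infty$. Thus a variable with $O(M^t)$ values has entropy at most $t+o(1)$. We write $[v]_t=M^{-t}\lfloor M^tv\rfloor$ for coordinatewise truncation to $t$ digits.

### 4.2 Replacing a Block by Scalar Constraints

Fix an admissible law. A *rectangle* is a set of triples of the form $\{i\}\times X\times Y$. A function $Z$ of the random triple is *rectangular* if it comes with pairwise disjoint rectangles $R_z$ such that $R_z$ contains every point of the support with $Z=z$.

We call a rectangular $Z$ *scalar* if there is a function $0\le\tilde\lambda\le\lambda$ with two properties:

- On each $R_z$, it is a product $\mu(x)\nu(q)$ of nonnegative functions.
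- The inequality $\lambda\le4\tilde\lambda$ holds with probability $1-o(1)$.

If $Z$ is scalar, then so is $(Z,f)$, provided that on each rectangle $f$ depends only on $x$ or only on $q$.

We use the cutting lemma of Chazelle and Friedman [9] in its weighted form [19]. *Given finitely many hyperplanes in $\mathbb R^k$ with nonnegative weights summing to one, and $t\ge1$, one can cover $\mathbb R^k$ by $O(t^k)$ closed, full-dimensional convex cells so that the hyperplanes meeting the interior of any one cell have total weight at most $1/t$.*

**Lemma 7.** *Let $Z$ be rectangular, and suppose that $|y|\le U$ on all its rectangles, where $M\le U=O(M^{T+1})$. There is a variable $J$, which on each rectangle depends only on $q$ and takes $O(U^k)$ values, such that $(Z,J)$ is scalar.*

*Proof.* Fix a rectangle $R=\{i\}\times X\times Y$ of positive mass. Let $k'\le k$ be the rank of $h_i$ on it. By the singular value decomposition, $h_i=\langle a(x),b(q)\rangle$ on $R$, with $\sum_{x\in X}a(x)a(x)^T=I_{k'}$.

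Let $\hat a,\hat b$ be the corresponding unit vectors, chosen arbitrarily for zero vectors, and put $\chi=|\langle\hat a(x),\hat b(q)\rangle|$. Let $\alpha$ and $\beta$ be the probability distributions proportional to $\|a\|_2^2$ and $\|b\|_2^2$. Then
$$\lambda(i,x,q)=k'\lambda(R)\,\alpha(x)\beta(q)\,\chi(x,q)^2. \tag{5}$$

Apply the cutting lemma in $\mathbb R^{k'}$ to the union of two families, each with total weight $1/2$:

1. The $O(U)$ hyperplanes of a coordinate grid of spacing $1/(2kU)$ covering $[-1,1]^{k'}$, equally weighted.
2. The hyperplanes $\langle\hat a(x),\cdot\rangle=\pm2^{-e}$, for $x\in X$ and integers $1\le e\le2\log_2U+1$, with weights proportional to $\alpha(x)$.

Choose $t=\Theta(U)$ large enough that no grid hyperplane meets the interior of a cell. Let $J(q)$ be a cell containing $\hat b(q)$. Define $\tilde\lambda$ by replacing $\chi(x,q)$ in (5) by
$$\min\{\chi(x,q'):q'\in Y,\ J(q')=J(q)\}.$$
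This gives a product on each new rectangle, and $\tilde\lambda\le\lambda$. It remains to show that the minimum is usually at least $\chi/2$.

Unit vectors in the same cell are within distance $1/(2U)$ of each other. This settles the case $\chi\ge1/U$.

If $U^{-2}<\chi<1/U$, choose $e$ with $\chi/2\le2^{-e}<\chi$. The minimum is at least $2^{-e}$ unless a hyperplane belonging to $x$ meets the interior of $J(q)$. For each cell, the points $x$ for which this happens have $\alpha$-measure $O(\ln U/U)$.

By (5), these exceptional triples, together with those having $\chi\le U^{-2}$, have mass $O(\lambda(R)U^{-3}\ln U)$. Summing over the disjoint rectangles and using (4) gives $O(M^{-2}\ln M)$. By admissibility, their probability is $o(1)$. ∎

### 4.3 An Entropy Inequality for Scalar Constraints

By (4), the mass near $y=0$ is much smaller than the mass near $y=M$. The next lemma shows that a product measure with this property must be concentrated.

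**Lemma 8.** *Let $F,G:\mathbb R\times\mathbb R^{N_0}\to[0,\infty)$ be bounded measurable functions with compact support. For $L>0$, put*
$$\phi(t)=\iiint F(s+t-\xi^T\gamma/L,\ \xi)\,G(s,\gamma)\,ds\,d\xi\,d\gamma.$$
*Then $\phi(M)\le N_0\phi(0)+(4\pi ML)^{N_0/2}\|F\|_2\|G\|_2$.*

*Proof.* We use induction on $N_0$. The case $N_0=0$ is the Cauchy–Schwarz inequality. Otherwise, write $\xi=(\xi',a)$ and $\gamma=(\gamma',b)$, and define
$$F_b(s,\xi')=\int F(s-ab/L,\xi',a)\,da,\qquad F_b^+(s,\xi')=\max\{F_b(s,\xi')-F_b(s-M,\xi'),0\}.$$
Then $0\le F_b^+\le F_b$ and $F_b(s+M,\xi')\le F_b^+(s+M,\xi')+F_b(s,\xi')$. Apply the induction hypothesis to $F_b^+$ and $G(\cdot,\cdot,b)$, and integrate over $b$. This gives
$$\phi(M)\le N_0\phi(0)+(4\pi ML)^{(N_0-1)/2}\Big(\int\|F_b^+\|_2^2\,db\Big)^{1/2}\|G\|_2.$$

Let a hat denote the Fourier transform in $s$. We have $\hat F_b(\omega,\xi')=\int e^{-\mathrm i\omega ab/L}\hat F(\omega,\xi',a)\,da$. For $\omega\ne0$, Plancherel's theorem in $a$ gives
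$$\int|\hat F_b(\omega,\xi')|^2\,db=\frac{2\pi L}{|\omega|}\int|\hat F(\omega,\xi',a)|^2\,da.$$
Since $|1-e^{-\mathrm i\omega M}|^2\le2M|\omega|$, Plancherel's theorem in $s$ yields $\int\|F_b^+\|_2^2\,db\le4\pi ML\|F\|_2^2$. ∎

**Lemma 9.** *Let $Z$ be scalar. Let $N_0\le N$ and $0\le w\le T$ be integers, and put $L=M^w$. Suppose that on each rectangle*
$$y=\xi(x)^T\gamma(q)/L+u(x)+v(q)+O(1), \tag{6}$$
*where $\xi,\gamma\in\mathbb Z^{N_0}$ have norm $O(L)$. The four maps may depend on the rectangle. Then*
$$H(\xi\mid Z)+H(\gamma\mid Z)\le N_0w+7T+o(1).$$

*Proof.* Equation (6) remains valid if $\xi$ and $\gamma$ are perturbed by vectors in $[0,1)^{N_0}$. Let the constant $A$ exceed the resulting error by at least one. For measures $\mu,\nu$ on the two sides of a rectangle, define
$$F(s,\tilde\xi)=\mu\{x:\xi(x)=\lfloor\tilde\xi\rfloor,\ |s-u(x)|\le A\},$$
$$G(s,\tilde\gamma)=\nu\{q:\gamma(q)=\lfloor\tilde\gamma\rfloor,\ |s+v(q)|\le A\}.$$
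A pair $(x,q)$ contributes to $\phi(t)$ its mass times the average, over the perturbations, of
$$\max\{2A-|\tilde\xi^T\tilde\gamma/L+u+v-t|,\ 0\}.$$
Write $\mu[\xi]$ and $\nu[\gamma]$ for the masses of the fibers of $\xi$ and $\gamma$. Then $\|F\|_2^2\le2A\sum_\xi\mu[\xi]^2$, and similarly for $G$. Lemma 8 gives
$$(\mu\otimes\nu)(\mathcal S)\le2N(\mu\otimes\nu)\{|y|\le3A\}+2(4\pi ML)^{N_0/2}\Big(\sum_\xi\mu[\xi]^2\sum_\gamma\nu[\gamma]^2\Big)^{1/2}. \tag{7}$$

Now let $\bar\mu,\bar\nu$ be the two factors of $\tilde\lambda$ on a rectangle, normalized to be probability measures. Rectangles on which $\tilde\lambda$ vanishes have total probability $o(1)$, and on them we choose $\bar\mu,\bar\nu$ arbitrarily.

Put $P=N_0w+N+6T$. The set where $\bar\mu[\xi]\bar\nu[\gamma]\le M^{-P-1}$ is covered by the $P+1=O(1)$ subrectangles
$$\{\bar\mu[\xi]\le M^{-e}\}\times\{\bar\nu[\gamma]\le M^{e-P}\},\qquad e=0,\ldots,P.$$
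Apply (7) to the restriction of $\tilde\lambda$ to each of them. The square root in (7) is then at most $M^{-P/2}\tilde\lambda(R_z)$. Summing over $e$ and $z$ and using (4), we find that these subrectangles meet $\mathcal S$ in a set of $\tilde\lambda$-mass $O(M^{-2})$. Hence, with probability $1-o(1)$,
$$-\log\bar\mu[\xi]-\log\bar\nu[\gamma]\le P+1\le N_0w+7T.$$

Finally, average each of $\bar\mu[\cdot]$ and $\bar\nu[\cdot]$ with the uniform distribution on the $O(L^{N_0})$ possible values. This increases each negative logarithm by at most $\log2=o(1)$, and makes it $O(1)$ everywhere. Entropy is at most cross-entropy, so taking expectations proves the lemma. ∎

### 4.4 Sampling Several Points

Draw $(I,q)$ from $\mathbb P_0$. Then draw $\mathbf x=(x^1,\ldots,x^m)$ independently from the conditional law of $x$, where $m=O(1)$.

**Lemma 10.** *Condition on an event $\mathcal E$ that is symmetric in the points and has probability bounded below by a positive constant. Then the triples $(I,x^l,q)$ have a common admissible law. With $x=x^1$,*
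$$H(q\mid I)\le H(q\mid I,\mathbf x)+3mT+o(1), \tag{8}$$
$$\log r'\ge(N+D)T-H(x\mid I,q)-H(q\mid I)-o(1). \tag{9}$$

*Proof.* The common law is at most $\mathbb P_0/\Pr(\mathcal E)$, so it is admissible. Each pair $(x,q)$ has probability $O(M^{-(N+D)T})$. Thus $H(x,q)\ge(N+D)T-o(1)$, and the chain rule gives (9).

For (8), recall that the sum of the marginal entropies minus the joint entropy is at most the relative entropy with respect to any product law. We use this twice.

First, apply (5) to the rectangle $R_i$ of all triples with index $i$. By Jensen's inequality and (4),
$$H(x\mid I)-H(x\mid I,q)\le\sum_i\mathbb P(I=i)\log\frac{O(\lambda(R_i))}{\mathbb P(I=i)}\le3T.$$
Second, given $(I,q)$, the law of $\mathbf x$ has density at most $1/\Pr(\mathcal E\mid I,q)$ with respect to a product law. Jensen's inequality gives
$$mH(x\mid I,q)-H(\mathbf x\mid I,q)\le\log\frac1{\Pr(\mathcal E)}=o(1).$$
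Therefore $H(q\mid I)-H(q\mid I,\mathbf x)=H(\mathbf x\mid I)-H(\mathbf x\mid I,q)\le3mT+o(1)$. ∎

## 5 Proofs of the Lower Bounds

In this section we omit additive $o(1)$ terms. We repeatedly use that, on $\mathcal S$, the coefficient $c$ is determined by $(x,g,Q)$. Note also that a bound $\log r'\ge\theta T$ means $r\ge\epsilon^{-\theta/2+o(1)}$.

### 5.1 Quadratic Forms

*Proof of the lower bound in Theorem 3.* Use the law $\mathbb P_0$. Lemma 7, with $Z=I$ and $U=O(M^T)$, gives $J$ with $H(J\mid I)\le kT$. Apply Lemma 9 with $\xi=M^Tx$, $\gamma=M^Tg$, and $w=T$. We obtain
$$2NT\le H(x,g)\le H(I,J)+H(x\mid I,J)+H(g\mid I,J)\le\log r'+(k+N+7)T.$$
Thus $\log r'\ge(n-k-8)T$, which proves the claim. ∎

### 5.2 Higher Degrees and Blocks of Size at Most $n$

The preceding argument loses $kT$, and we must reduce this to $kT/2$. The loss in Lemma 7 is smaller when the points served by a block lie close together. When they lie far apart, the block must account for the gradient of $q$ at two different places. We locate the scale at which the points separate and combine the two effects. This choice of scale is in the spirit of the broad–narrow method of Bourgain and Guth [6].

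*Proof of the lower bound in Theorem 1.*

**Step 1: Choosing the scale.** Put $\beta=3^{-N}/2$. Given $(I,q)$, let $\tau$ be the largest $t\in\{0,\ldots,N\}$ for which some value of $[x]_t$ has conditional $\mathbb P_0$-probability at least $\beta^t$. Let $x^0=x^0(I,q)$ be such a value.

Draw two points $x,x'$ as in Section 4.4. With probability at least $\beta^{2N}$, we have $[x]_\tau=[x']_\tau=x^0$. Suppose that $\tau<N$. By maximality, each value of $[x]_{\tau+1}$ has probability less than $\beta$ within this cell. A cube of half-width $M^{-\tau-1}$ meets at most $3^N$ of these smaller cells. So, given that both points lie in the cell, $\|x-x'\|_\infty\ge M^{-\tau-1}$ with probability at least $1/2$.

We may therefore condition on a symmetric event of constant probability on which $\tau$ has a fixed value, $[x]_\tau=[x']_\tau=x^0$, and, if $\tau<N$,
$$|x_j-x_j'|\ge M^{-\tau-1}\quad\text{for a fixed index }j. \tag{10}$$
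Put $\sigma=T-\tau\ge\tau$ and $g^0=\nabla q(x^0)$. Split $H(x\mid I,q)$ as $a_1+a_2$, where
$$a_1=H([x]_\sigma\mid I,q),\qquad a_2=H(x\mid I,q,[x]_\sigma).$$

**Step 2: The last $\tau$ digits.** The variable $Z=(I,[x]_\sigma)$ is rectangular: take as sides the points and polynomials that occur with each value. These rectangles are disjoint, and $|y|=O(M^{\tau+1})$ on them. Since $k\le T$, Lemma 7 gives $J$ with $H(J\mid Z)\le k\tau+T$.

On each rectangle, $x^0$ is constant and
$$q(x)=q([x]_\sigma)+[g^0]_\tau^T(x-[x]_\sigma)+O(\delta).$$
Lemma 9 thus applies with $w=\tau$, $\xi=M^T(x-[x]_\sigma)$, and $\gamma=M^\tau[g^0]_\tau$. Since $(Z,J)$ is a function of $(I,q,[x]_\sigma)$, we have $H(\xi\mid Z,J)\ge a_2$. Also $H(\gamma\mid Z,J)\ge H(\gamma\mid I,x)-H(J\mid Z)$. Hence
$$H([g^0]_\tau\mid I,x)\le(N+k)\tau-a_2+8T. \tag{11}$$
Given $x$, $[g^0]_\tau$, and $Q$, there are $O(M^{N\sigma})$ choices for $g$. As $H(Q)\le\binom N2T$, it follows that
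$$H(q\mid I,x,x')\le DT+k\tau-a_2+8T. \tag{12}$$

**Step 3: The middle digits.** Suppose that $\tau<N$. We now use the variable
$$Z=\big(I,\ x^0,\ [g^0]_\tau,\ [q(x^0)]_{2\tau}\big),$$
again taking as sides the points and polynomials that occur with each value. The rectangles are disjoint because $Z$ is a function of $(I,q)$.

By Taylor expansion at $x^0$, two polynomials in the same rectangle differ by $O(M^{-2\tau})$ at its points. Thus $|y|=O(M^{\sigma-\tau+1})$ there. Lemma 7 gives a new variable $J$ with
$$H(J\mid Z)\le k(\sigma-\tau)+T. \tag{13}$$
This $J$ is also a function of $(I,q)$, so it serves both $x$ and $x'$.

Let $Q'$ consist of the quadratic coefficients not involving the index $j$, and let the subscript $-j$ delete that coordinate. Put $e=x-x^0$ and $\Gamma=(g_i^0+Q_{ij}e_j)_{i\ne j}$. Then
$$q(x)=q(x^0)+g_j^0e_j+\Gamma^Te_{-j}+Q'(e_{-j}).$$
On the rectangles of the scalar variable $(Z,J,Q',x_j)$, this has the form (6) with $w=\sigma-\tau$ and
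$$\xi=M^\sigma[e_{-j}]_\sigma,\qquad \gamma=M^\sigma\big([\Gamma]_\sigma-[g^0_{-j}]_\tau\big).$$
Indeed, $q(x^0)+g_j^0e_j$ depends only on $q$, while $[g^0_{-j}]_\tau^Te_{-j}+Q'(e_{-j})$ depends only on $x$. Both factors of the remaining inner product are $O(M^{-\tau})$, so truncating them causes an error of $O(M^{-\tau-\sigma})=O(\delta)$.

We have $H(\xi\mid Z,J,Q',x_j)\ge H(\xi\mid I,q,x_j)\ge a_1-T$. Lemma 9 gives
$$H(\gamma\mid Z,J,Q',x_j)\le N(\sigma-\tau)-a_1+8T. \tag{14}$$
By symmetry, the same bound holds for the vector $\gamma'$ defined from $x'$, conditioned on $(Z,J,Q',x'_j)$.

Now fix $x,x',Z,Q',\gamma,\gamma'$. By (10), each $Q_{ij}$ is determined to within $O(M^{\tau+1-\sigma})$, and so has $O(M^{2\tau+1})$ possible values. Once $Q$ is fixed, each $g_i$ with $i\ne j$ has $O(M^\tau)$ possible values, and $g_j$ has at most $M^T$. Therefore
$$H(q\mid x,x',Z,Q',\gamma,\gamma')\le3N\tau+2T. \tag{15}$$

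Apply the chain rule to $Z,J,Q',\gamma,\gamma',q$, in this order, conditionally on $(I,x,x')$. The term for $Z$ is at most the right-hand side of (11) plus $T$. The term for $Q'$ is at most $\binom{N-1}2T$. The others are bounded by (13), (14), and (15). Since $2N+\binom{N-1}2=D+1$, the sum gives
$$H(q\mid I,x,x')\le DT+k\sigma-2a_1-a_2+29T. \tag{16}$$
If $\tau=N$, then $\sigma=\tau$ and $a_1=0$, so (16) follows from (12).

**Step 4: Combining the bounds.** Average (12) and (16), and apply (8) with $m=2$. As $\sigma+\tau=T$,
$$H(q\mid I)+H(x\mid I,q)\le DT+\tfrac k2T+\tfrac{49}2T.$$
By (9), $\log r'\ge(n-\frac k2-\frac{51}2)T$. Hence $r\ge\epsilon^{-(2n-k)/4+51/4+o(1)}$, which proves the theorem. ∎

### 5.3 Larger Blocks

With more sample points, the cost of Lemma 7 can be shared among more locations.

*Proof of Theorem 2.* Put $m=\lceil\sqrt{2k}\,\rceil$ and $\eta=M^{-N}=\sqrt\delta$. We may assume $m<N$, since otherwise the claim is trivial. We will condition as in Lemma 10 so that
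$$H(q\mid I)+\Delta\le(D+k/m+11)T,\qquad\text{where }\Delta=H(x\mid I,q)-\tfrac{N+m}2T. \tag{17}$$
Then (9) gives
$$\log r'\ge\Big(\frac{N-m}2-\frac km-11\Big)T\ge\Big(\frac n2-\sqrt{2k}-12\Big)T,$$
as required. Note that $H(q\mid I)\le(D+1)T$ always holds, by counting.

Call $(I,q)$ *flat* if, with conditional probability at least $1/(2m)$, the vector $(1,x)$ lies within distance $\eta$ of some fixed linear subspace of dimension $m-1$.

Suppose first that flat pairs have $\mathbb P_0$-probability at least $1/2$. Choose such a subspace for each flat pair, and condition on flatness and on $(1,x)$ lying in its $\eta$-neighborhood. That neighborhood contains $O(\eta^{-m}(\eta/\delta)^N)$ grid points. Thus $\Delta\le0$, and (17) holds.

Otherwise, draw $m$ points. With probability at least $1/4$, each vector $(1,x^l)$ is at distance at least $\eta$ from the span of the others. The matrix with these rows then has least singular value at least $\eta/\sqrt m$. Choose an $m\times m$ submatrix whose determinant is largest in absolute value. By Cramer's rule, every column is a combination of its columns with coefficients in $[-1,1]$. Its least singular value is therefore $\Omega(\eta)$.

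We may thus fix a set $S$ of $m$ coordinates and condition on the following symmetric event of constant probability: the matrix $A$ with rows $(1,x^l_S)$ has singular values $s_1,\ldots,s_m$ between $\Omega(\eta)$ and $O(1)$.

Apply Lemma 7 to $Z=I$, obtaining $J$ with $H(J\mid I)\le kT$. Let $Q'$ consist of the quadratic coefficients with both indices outside $S$, and put
$$\Gamma=\Big(g_i+\sum_{j\in S}Q_{ij}x_j\Big)_{i\notin S}.$$
Refine $(I,J)$ by $x_S$, and then by $Q'$ and $[\Gamma]_N$. As in Step 3 above, (6) holds on the resulting rectangles, now with $N_0=N-m$, $w=T/2$, and
$$\xi=M^N[x_{S^c}]_N,\qquad \gamma=M^T([\Gamma]_T-[\Gamma]_N).$$
To recover $x$ from $\xi$ takes $(N+m)T/2$ further digits, including all those of $x_S$. Hence $H(\xi\mid I,q,x_S)\ge\Delta$, and Lemma 9 gives
$$H\big([\Gamma]_T\mid I,J,x_S,Q',[\Gamma]_N\big)\le\tfrac{N-m}2T-\Delta+7T. \tag{18}$$
This holds for each of the vectors $\Gamma^1,\ldots,\Gamma^m$ defined from the sample points.

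Fix $\mathbf x$ and $i\notin S$. The coefficient vector $v=(g_i,(Q_{ij})_{j\in S})\in\mathbb G^{m+1}$ satisfies $Av=(\Gamma_i^l)_l$. There are $O(\prod_l(s_l/\eta))$ possible values of $[Av]_N$. Each value of $[Av]_T$ comes from $O(\delta^{-1}\prod_ls_l^{-1})$ vectors $v$. The product of these two counts is $O(M^{(1+m/2)T})$.

Conditionally on $(I,\mathbf x)$, reveal $J$, then the nonconstant coefficients not appearing in $\Gamma$, then all $[\Gamma^l]_N$, then all $[\Gamma^l]_T$, and finally $q$. The two counts and (18) give
$$\begin{aligned}
H(q\mid I,\mathbf x)&\le kT+\big(D-(N-m)(m+1)\big)T+(N-m)(1+\tfrac m2)T\\
&\qquad+m\big(\tfrac{N-m}2T-\Delta+7T\big)\\
&=(D+k+7m)T-m\Delta.
\end{aligned}$$
By (8), $H(q\mid I)\le(D+k+10m)T-m\Delta$. Average this with $H(q\mid I)\le(D+1)T$, using weights $1/m$ and $1-1/m$. The result implies (17). ∎

## 6 Conclusions and Future Directions

For every block size $k\le n$ and every even degree $d\ge4$, a disjunction into boxes attains the optimal exponent among all semidefinite representations, up to an absolute additive constant. In particular, linear and second-order cone hierarchies need roughly the square of the number of constraints that suffice with $n\times n$ blocks. For universal hierarchies in sufficiently many variables, this confirms and quantifies the gap anticipated in [1].

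The lower bounds use nonnegativity of the members of $\mathcal K$ only on $[0,1]^{n-1}\times\{1\}$. They therefore also apply to polynomial optimization over a box in $\mathbb R^{n-1}$.

We have not determined the exact additive constants, and our proofs give no information in very small dimensions. It would also be interesting to find the leading term of the exponent for sos quartics when $k$ is proportional to $n^2$, where the blocks approach the size of the full Gram matrix.
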